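\documentclass[final,3p,times]{elsarticle}
\usepackage{amsmath,amssymb}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\av}[1]{\langle #1\rangle_n}
\newcommand{\tod}{\xrightarrow[n\to\infty]{d}}
\newcommand{\toas}{\xrightarrow[n\to\infty]{a.s.}}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newdefinition{rmk}{Remark}
\newproof{pf}{Proof}

\begin{document}

\begin{frontmatter}

\title{A short proof of the limit theorems for moment estimators\\
in a perturbed gamma degradation process}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A gamma process with added Brownian noise is observed on $n$ independent items, each
with its own inspection times. Bordes, Paroissin and Salami showed that the moment
estimator of its three parameters is strongly consistent and asymptotically normal. We
give a short proof for the same estimator, under the same assumptions and with the
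explicit limiting covariance. Both properties are derived from one moment bound and one
algebraic identity. The same two facts settle two sampling schemes that those
assumptions leave undecided.
\end{abstract}

\begin{keyword}
gamma process \sep Brownian motion \sep moment estimator \sep cumulants \sep
consistency \sep asymptotic normality
\end{keyword}

\end{frontmatter}

\section{Introduction and model}

The gamma process has served as a model of monotone wear since Abdel-Hameed
\cite{Hameed}; van Noortwijk \cite{vN} surveys its use in maintenance. When the
recorded degradation can decrease, a common choice is Brownian motion with drift, as in
Doksum and H{\o}yland \cite{DH}. Bordes, Paroissin and Salami \cite{BPS} considered the
sum
$$D_t=Y_t+\tau B_t,\qquad t\ge 0.$$
Here $Y$ is a gamma process, $Y_t$ having shape $\alpha t$ and rate $\xi$, and $B$ is a
standard Brownian motion independent of $Y$. The unknown parameter is
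$\theta=(\xi,\alpha,\tau^2)^T$, with $\xi>0$, $\alpha>0$ and $\tau\ge0$.

The main result of \cite{BPS} is that a moment estimator of $\theta$ is strongly
consistent (Theorem~3 there) and asymptotically normal (Theorems~5 and~6). There are two
obstacles. The estimator divides by inspection gaps that may be arbitrarily small, and
it centres the increments at an estimated mean, which makes the summands dependent. The
proof in \cite{BPS} treats the three moments one at a time. It uses a summability lemma,
five separate variance series, a truncation argument for Lindeberg's condition, and two
analyses of the centring error, one for each mode of convergence. That work later
appeared as \cite{BPS16}, and its authors also published an extension of the
$\delta$-method with an application to degradation \cite{BPS19}. We have not seen the
texts of these two articles, so all numbering and comparisons refer to \cite{BPS}.

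In this note each obstacle is handled once. For the first, a centred polynomial in an
increment over a gap $h$ has moments that are polynomials in $h$ vanishing at $0$. They
are therefore $O(h)$, and no coefficient need be known. With this bound, the assumptions
of \cite{BPS} give the conditions of Kolmogorov and of Lyapunov directly, for all such
polynomials together. For the second, the error of the empirical moments is exactly a
triangular random matrix times an average of independent vectors. The almost sure
behaviour of this matrix serves for both limit theorems, so no remainder has to be
estimated at the scale of the central limit theorem.

The ingredients are classical. The comparison with moments centred at the true mean, and
the use of Kolmogorov's law and of the $\delta$-method, are kept from \cite{BPS}. The
polynomial dependence on time of the moments of a L\'evy process is well known; see Sol\'e
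and Utzet \cite{SU}. In \cite{BPS} it is obtained by a direct computation and used to
bound third moments within the check of Lindeberg's condition. Comte and Genon-Catalot
\cite[Lemma~2.1 and Proposition~5.2]{CG} give $O(h)$ moment bounds and central limit
theorems for uncentred empirical moments under regular high-frequency sampling. What we
add is an arrangement in which this one bound does all the estimation.

Section~\ref{sec:gen} defines the estimator and contains the complete proof, which uses
no result of \cite{BPS}. Section~\ref{sec:part} returns to the particular sampling
schemes listed in that paper.

\section{General case}\label{sec:gen}

Take independent copies $D^{(1)},D^{(2)},\dots$ of $D$. Item $i$ is inspected at
deterministic times $0=t_{i0}<t_{i1}<\dots<t_{iN_i}$, where $N_i\ge1$. Write
$$h_{ij}=t_{ij}-t_{i,j-1},\qquad
\Delta D_{ij}=D^{(i)}_{t_{ij}}-D^{(i)}_{t_{i,j-1}},\qquad K_n=N_1+\dots+N_n .$$
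The average of an array $x=(x_{ij})$ over the first $n$ items is denoted by
$$\av{x}=\frac1{K_n}\sum_{i=1}^n\sum_{j=1}^{N_i}x_{ij},$$
and operations inside the brackets act term by term.

\subsection{Parameter estimation}

For $|s|<\xi$ we have $\E\,e^{sD_h}=(1-s/\xi)^{-\alpha h}e^{\tau^2hs^2/2}$. The cumulants
of $D_1$ are thus
$$\kappa_2=\frac{\alpha}{\xi^2}+\tau^2,\qquad
\kappa_k=\frac{(k-1)!\,\alpha}{\xi^k}\quad(k\ne2),$$
and the centred process $Z(h)=D_h-\kappa_1h$ satisfies
\begin{equation}\label{mgf}
\sum_{k\ge0}\E\big[Z(h)^k\big]\frac{s^k}{k!}
=\exp\Big(h\sum_{k\ge2}\kappa_k\frac{s^k}{k!}\Big).
\end{equation}
The centred increments $Z_{ij}=\Delta D_{ij}-\kappa_1h_{ij}$ are independent, and
$Z_{ij}$ has the law of $Z(h_{ij})$.

Put $m=(\kappa_1,\kappa_2,\kappa_3)^T$. Then $\theta=g(m)$, where
$$g(x)=\Big(\sqrt{2x_1/x_3},\ \ x_1\sqrt{2x_1/x_3},\ \ x_2-\sqrt{x_1x_3/2}\Big)^T .$$
The map $g$ is smooth on the open set $U=\{x\in\R^3:x_1x_3>0\}$, which contains $m$ even
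when $\tau=0$. The estimator of \cite{BPS} is $\widehat\theta_n=g(\widehat m_n)$, where
$\widehat m_n$ has coordinates
$$\widehat m_n^{(1)}=\av{\Delta D/h},\qquad
\widehat m_n^{(k)}=\av{(\Delta D-h\,\widehat m_n^{(1)})^k/h}\quad(k=2,3).$$
We set $\widehat\theta_n=0$ if $\widehat m_n\notin U$.

\subsection{Asymptotic properties}

Apart from Slutsky's lemma, the Cram\'er--Wold device and the $\delta$-method
\cite[Chapters~2 and~3]{vdV}, we need only the following textbook results
(\cite[Theorem~6.7]{Petrov} and \cite[Theorem~27.3]{Bill}).

\begin{thm}\label{classical}
\begin{itemize}
\item[(a)] (Kolmogorov) Let $W_1,W_2,\dots$ be independent with mean zero, and let
$0<r_n\uparrow\infty$. If $\sum_n\E[W_n^2]/r_n^2<\infty$, then
$(W_1+\dots+W_n)/r_n\to0$ almost surely.
\item[(b)] (Lyapunov) For each $n$, let $(W_{nl})_l$ be a finite family of independent
variables with mean zero. If $\sum_l\E[W_{nl}^2]\to v<\infty$ and
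$\sum_l\E|W_{nl}|^3\to0$, then $\sum_lW_{nl}$ converges in distribution to $N(0,v)$.
\end{itemize}
\end{thm}

Call a real polynomial $P(z,h)$ \emph{centred} if $\E\,P(Z(h),h)=0$ for all $h\ge0$. The
next lemma is the only moment estimate that we use.

\begin{lem}\label{bound}
If $P$ is centred and $d>0$, there is a constant $C$ such that
$$\E\left|\frac{P(Z(h),h)}{h}\right|^2\le\frac Ch\qquad\mbox{and}\qquad
\E\left|\frac{P(Z(h),h)}{h}\right|^3\le\frac C{h^2}\qquad\mbox{for }0<h\le d.$$
\end{lem}

\begin{pf}
By \eqref{mgf}, every moment of $Z(h)$ is a polynomial in $h$. Hence so is
$q(h)=\E\,(P^2+P^4)(Z(h),h)$. Since $Z(0)=0$ and $P$ is centred, $P(0,0)=0$ and so
$q(0)=0$. Thus $q(h)\le Ch$ on $[0,d]$. Finally, both $P^2$ and $|P|^3$ are at most
$P^2+P^4$.\hfill$\Box$
\end{pf}

We write $\av{P/h}$ for the average of the array $P(Z_{ij},h_{ij})/h_{ij}$. By
\eqref{mgf}, the polynomials
$$X_1=z,\qquad X_2=z^2-\kappa_2h,\qquad X_3=z^3-\kappa_3h$$
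are centred. Put $X=(X_1,X_2,X_3)^T$ and
$$S_n=\av{X/h},\qquad
A(y)=\begin{pmatrix}1&0&0\\0&1&0\\-3\kappa_2y&0&1\end{pmatrix}.$$
We begin with consistency.

\begin{thm}\label{cons}
Suppose that
\begin{itemize}
\item[$(H_1)$] $\displaystyle\sum_{n\ge1}K_n^{-2}\sum_{j=1}^{N_n}h_{nj}^{-1}<\infty$,
\item[$(H_2)$] $\displaystyle\sup_{i,j}h_{ij}<\infty$.
\end{itemize}
Then $\widehat m_n\to m$ and $\widehat\theta_n\to\theta$ almost surely.
\end{thm}

\begin{pf}
Let $P$ be centred. The item totals $W_i=\sum_jP(Z_{ij},h_{ij})/h_{ij}$ are independent
with mean zero, and $\E[W_i^2]\le C\sum_jh_{ij}^{-1}$ by $(H_2)$ and Lemma~\ref{bound}.
So $(H_1)$ gives Kolmogorov's condition with $r_n=K_n$, and $\av{P/h}\to0$ almost surely.
Taking for $P$ the coordinates of $X$, and then $hX_1$, $h^2X_1$ and $hX_2$, we get
\begin{equation}\label{lln}
S_n\to0,\qquad\av Z\to0,\qquad\av{hZ}\to0,\qquad\av{Z^2}-\kappa_2\av h\to0
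\qquad\mbox{a.s.}
\end{equation}

Let $\delta_n=\widehat m_n^{(1)}-\kappa_1$, which is the first coordinate of $S_n$. Then
$\Delta D_{ij}-h_{ij}\widehat m_n^{(1)}=Z_{ij}-\delta_nh_{ij}$. Expanding the square and
the cube of this difference gives the exact identity
\begin{equation}\label{id}
\widehat m_n-m=L_nS_n,\qquad
L_n=\begin{pmatrix}
1&0&0\\
-2\av Z+\delta_n\av h&1&0\\
-3\av{Z^2}+3\delta_n\av{hZ}-\delta_n^2\av{h^2}&0&1
\end{pmatrix}.
\end{equation}
By $(H_2)$ the averages $\av h$ and $\av{h^2}$ are bounded, so \eqref{lln} yields
\begin{equation}\label{L}
L_n-A(\av h)\toas0 .
\end{equation}
Almost surely, then, $L_n$ is bounded and $S_n\to0$, so that $\widehat m_n\to m$. As $U$
is open and $g$ is continuous, $\widehat\theta_n\to\theta$.\hfill$\Box$
\end{pf}

For asymptotic normality, it remains only to find the limit law of $S_n$. Define
$$\Sigma(x,y)=\begin{pmatrix}
\kappa_2x&\kappa_3x&\kappa_4x+3\kappa_2^2\\
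\kappa_3x&\kappa_4x+2\kappa_2^2&\kappa_5x+9\kappa_2\kappa_3\\
\kappa_4x+3\kappa_2^2&\kappa_5x+9\kappa_2\kappa_3&
\kappa_6x+15\kappa_2\kappa_4+9\kappa_3^2+15\kappa_2^3y
\end{pmatrix},$$
and let $J$ be the Jacobian matrix of $g$ at $m$:
$$J=\Big(\frac{\partial g_u}{\partial x_v}(m)\Big)_{u,v}=\begin{pmatrix}
\xi^2/(2\alpha)&0&-\xi^4/(4\alpha)\\
3\xi/2&0&-\xi^3/4\\
-1/(2\xi)&1&-\xi/4
\end{pmatrix}.$$

\begin{thm}\label{clt}
Suppose that $(H_1)$ and $(H_2)$ hold, and that
\begin{itemize}
\item[$(H_3)$] $\av{h^{-2}}$, $\av{h^{-1}}$ and $\av h$ have finite limits $c_0$, $c_1$
and $c_3$, respectively.
\end{itemize}
Let $H=A(c_3)\,\Sigma(c_1,c_3)\,A(c_3)^T$ and $M=JHJ^T$. Then
$$\sqrt{K_n}\,(\widehat m_n-m)\tod N(0,H)\qquad\mbox{and}\qquad
\sqrt{K_n}\,(\widehat\theta_n-\theta)\tod N(0,M).$$
\end{thm}

\begin{pf}
Comparing coefficients in \eqref{mgf}, the moments $\mu_k=\E[Z(h)^k]$ are $\mu_1=0$,
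$\mu_2=\kappa_2h$, $\mu_3=\kappa_3h$ and
$$\mu_4=\kappa_4h+3\kappa_2^2h^2,\qquad
\mu_5=\kappa_5h+10\kappa_2\kappa_3h^2,\qquad
\mu_6=\kappa_6h+(15\kappa_2\kappa_4+10\kappa_3^2)h^2+15\kappa_2^3h^3 .$$
The covariance matrix of $X(Z(h),h)/h$ has entries $(\mu_{u+v}-\mu_u\mu_v)/h^2$, so it
equals $\Sigma(h^{-1},h)$. Since the increments are independent and $\Sigma$ is affine,
\begin{equation}\label{cov}
\mathrm{Cov}\big(\sqrt{K_n}\,S_n\big)=\Sigma\big(\av{h^{-1}},\av h\big),
\end{equation}
and this tends to $\Sigma(c_1,c_3)$.

Fix $\lambda\in\R^3$. The variable $\sqrt{K_n}\,\lambda^TS_n$ is the sum of the
independent mean zero terms $K_n^{-1/2}\lambda^TX(Z_{ij},h_{ij})/h_{ij}$. By
Lemma~\ref{bound} with $P=\lambda^TX$, their third absolute moments add up to at most
$CK_n^{-1/2}\av{h^{-2}}$, which tends to $0$. Lyapunov's theorem and the Cram\'er--Wold
device give
$$\sqrt{K_n}\,S_n\tod N\big(0,\Sigma(c_1,c_3)\big).$$
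By \eqref{L}, $L_n\to A(c_3)$ almost surely. The first assertion now follows from
\eqref{id} and Slutsky's lemma, and the second from the $\delta$-method.\hfill$\Box$
\end{pf}

\begin{rmk}
Assumptions $(H_1)$--$(H_3)$ are those of \cite{BPS}. On substituting the cumulants,
$\Sigma(c_1,c_3)$, $A(c_3)$ and $H$ become the matrices $\Sigma^{(\infty)}$, $A$ and $H$
of that paper. The matrix $G$ displayed in its Theorem~6 equals $J^T$, so the product
printed there as $GHG^T$ must be read as $G^THG=M$. Taken literally, the printed product
would give $\widehat\alpha_n$ the limiting variance $H_{33}$ of $\widehat m_n^{(3)}$.
\end{rmk}

\begin{rmk}\label{redundant}
Assumption $(H_1)$ may be omitted from Theorem~\ref{clt}, because $(H_3)$ implies it.
Indeed, $V_n=K_n\av{h^{-1}}$ is increasing and at most $cK_n$ for some constant $c$. For
$n\ge2$, the $n$-th term of the series in $(H_1)$ is
$(V_n-V_{n-1})/K_n^2\le c^2(V_{n-1}^{-1}-V_n^{-1})$, and these bounds telescope.
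\end{rmk}

\subsection{Statistical inference}

Under the assumptions of Theorem~\ref{clt}, the matrix $M$ is positive definite. The
Cauchy--Schwarz inequality gives $c_1c_3\ge1$, so $\Sigma(c_1,c_3)-\Sigma(c_1,1/c_1)$ is
positive semidefinite. Next, $\Sigma(c_1,1/c_1)$ is the covariance matrix of
$X(Z(h),h)/h$ at $h=1/c_1$. It is positive definite, because $Z(h)$ has a density and
hence no nonconstant polynomial in $Z(h)$ is almost surely constant. Lastly, $A(c_3)$ and
$J$ are invertible.

Let $\widehat M_n$ be the matrix $M$ evaluated at $\widehat\theta_n$, $\av{h^{-1}}$ and
$\av h$ in place of $\theta$, $c_1$ and $c_3$. By Theorem~\ref{cons},
$\widehat M_n\to M$ almost surely. If $z_p$ denotes the standard normal quantile of order
$p$, the interval with endpoints
$$\widehat\theta_{n,u}\pm z_{1-\vartheta/2}\sqrt{(\widehat M_n)_{uu}/K_n}$$
therefore covers $\theta_u$ with probability tending to $1-\vartheta$, for $u=1,2,3$.

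\section{Particular cases}\label{sec:part}

Five sampling schemes are listed in \cite[Section~3]{BPS}. In Cases~1 and~2 all items
share the same inspection times, and in Case~4 all gaps are equal. The gaps are then
bounded and the averages in $(H_3)$ do not depend on $n$. By Remark~\ref{redundant},
Theorems~\ref{cons} and~\ref{clt} both apply. Asymptotic normality in Case~3 and
consistency in Case~5 are left undecided in \cite{BPS}.

\paragraph{Case 3: $N_i=i$ and $h_{ij}=T/i$}
The estimator is asymptotically normal, at the rate $\sqrt n$ instead of $\sqrt{K_n}$:
$$\sqrt n\,(\widehat\theta_n-\theta)\tod N\Big(0,\frac4{3T}\,J\,\Gamma J^T\Big),\qquad
\Gamma=(\kappa_{u+v})_{1\le u,v\le3}.$$
Here $K_n=n(n+1)/2$, so $(H_1)$ and $(H_2)$ hold, and
$$\av h=\frac{2T}{n+1},\qquad\av{h^{-1}}=\frac{2n+1}{3T},\qquad
\av{h^{-2}}=\frac{K_n}{T^2}.$$
Formula \eqref{cov} holds for every sampling scheme, and it shows that
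$\mathrm{Cov}(\sqrt n\,S_n)\to4\Gamma/(3T)$. By Lemma~\ref{bound}, the third absolute
moments of the terms of $\sqrt n\,\lambda^TS_n$ add up to at most
$Cn^{3/2}K_n^{-2}\av{h^{-2}}=O(n^{-1/2})$. By \eqref{L}, $L_n$ tends almost surely to the
identity matrix. We conclude as in the proof of Theorem~\ref{clt}.

\paragraph{Case 5: $N_i=2^{i-1}$ and $h_{ij}=T/N_i$}
The estimator is not consistent. We have
$$\widehat m_n^{(1)}=\sum_{i=1}^n\frac{N_i}{K_n}\,\frac{D_T^{(i)}}T,\qquad
\frac{N_n}{K_n}>\frac12 .$$
Conditioning on the first $n-1$ items gives, for all $n$ and all $\varepsilon>0$,
$$\mathbb P\big(|\widehat m_n^{(1)}-\kappa_1|\le\varepsilon\big)
\le\sup_{x\in\R}\mathbb P\big(|D_T-x|\le2T\varepsilon\big).$$
Since $D_T$ has a density, the right-hand side is below $1/2$ for small $\varepsilon$. So
$\widehat m_n^{(1)}$ does not converge in probability to $\kappa_1=\alpha/\xi$. As
$\widehat m_n^{(1)}=\widehat\alpha_n/\widehat\xi_n$ whenever $\widehat\theta_n\ne0$, the
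estimator $\widehat\theta_n$ cannot converge in probability to $\theta$.

\section{Concluding remarks}

Consistency and asymptotic normality have both been obtained from Lemma~\ref{bound} and
the identity \eqref{id}. Explicit moments beyond the third were needed only to write down
the limiting covariance. In the proofs of Theorems~\ref{cons} and~\ref{clt}, the gamma
law enters only through the values of the cumulants and the map $g$. Their statements
about $\widehat m_n$ therefore hold, with the same proofs, for every L\'evy process whose
moment generating function is finite near the origin.

\end{document}
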